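\documentclass{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\spn}{span}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{A Bellman-Residual Proof of Optimal Policy Equivalence for
Homomorphic State Aggregation in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
State aggregation replaces a Markov Decision Process (MDP) by a smaller
model from which optimal decisions can be recovered. Zhao, Li, Feng, Hou
and Feng state that a homomorphic mapping preserves values and optimal
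policies, and that one exists exactly when the row space of the encoding
matrix contains every transition vector. This paper gives a short proof
based on one identity: encoding commutes with taking the Bellman
residual. At the value of a policy the identity gives value preservation.
At the optimal value it identifies all optimal abstract policies. No
series, contraction estimate or rank assumption is needed in the abstract
space. Two parts of the original statement are false when read literally:
the row-space condition is not necessary, and an optimal abstract policy
may have suboptimal preimages. We give two-state counterexamples, replace
each of these parts by a necessary and sufficient condition, and prove
the rest under the original hypotheses.
\end{abstract}

\section{Introduction}

The cost of solving a Markov Decision Process (MDP) grows quickly with
the number of states, which motivates working in a smaller, abstract
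state space. Such a reduction should send optimal policies to optimal
policies, and should allow optimal abstract policies to be carried back.
Zhao et al.~\cite{zhao} call this requirement \textbf{optimal policy
equivalence}. Exact linear reductions fall into two families, according
to the direction in which they transport value functions.

The first family lifts abstract values to the ground space. It includes
MDP homomorphisms \cite{ravindran}, bisimulation \cite{givan} and
value-directed compression \cite{poupart}. The standard proof of value
preservation checks that the lift commutes with the Bellman operators and
then uses uniqueness of fixed points; see Zhang~\cite{zhang} for a recent
account.

The second family averages ground values with a matrix $K$. A ground
transition matrix $P$ and an abstract one $B$ are then linked by $BK=KP$.
This relation is classical for Markov processes \cite{rogers}, and Michel
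and Siegle~\cite{michel} study it as dynamic-exact aggregation. Barreto
et al.~\cite{barreto} obtain it by swapping the factors of a stochastic
factorization $P=DK$. Signed factors are treated under norm conditions by
Yao et al.~\cite{yao} and by Pires and Szepesv\'ari~\cite{pires}. Ma and
Stachurski~\cite{ma} swap the factors of general Bellman operators, and
transfer optimality when both factors are monotone. Liu and Li~\cite{liu}
use a related identity for occupancy measures.

The main result of Zhao et al.\ \cite[Theorems 1--3]{zhao} belongs to the
second family. It asserts that a row-space condition characterizes the
existence of a homomorphic mapping, and that every such mapping gives
optimal policy equivalence. Their proof expands the abstract value in a
geometric series, moves $K$ through each term, and sums the series again.
It then treats the two directions of optimality separately. However, the
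converse direction draws a contradiction from a non-strict inequality,
and the necessity argument passes from the rows of $KP$ to those of $P$.
Neither step is valid.

In this work we replace the series and both optimality arguments by one
residual identity, evaluated at two vectors. The first evaluation is the
standard commutation argument recalled above, and we do not claim it as
new. The simplification is that the same relation does the remaining
work. It makes the abstract value well defined even if $B$ has negative
entries. Combined with Bellman's classical greedy criterion, it also
shows that \emph{the image of a policy is optimal exactly when the policy
is greedy at every state to which $K$ gives weight}. Both directions of
the equivalence, and the exact limit of the converse, can be read off
from this statement.

Section~\ref{sec:pre} fixes the model and lists the claims of
\cite{zhao}. Section~\ref{sec:main} contains the proofs.
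Section~\ref{sec:ex} shows by examples that the corrections are
unavoidable, and Section~\ref{sec:con} concludes. Distributions are row
vectors, values are column vectors, and inequalities are entrywise. We
write $\Row(K)$ and $\Col(K)$ for the row and column spaces of $K$, and
$K^\dagger$ for its Moore--Penrose pseudoinverse, of which we use only
the property $KK^\dagger K=K$.

\section{Technical Preliminaries}\label{sec:pre}

\subsection{Markov Decision Process}

The ground MDP has finite state and action sets $\cS$ and $\cA$, rewards
$r(s,a)$, and a discount factor $\gamma\in(0,1)$. The transition vector
$\alpha_{s,a}$ is the law of the next state after action $a$ in state
$s$, and $\cF$ is the set of these vectors. A stationary randomized
policy $\pi$ gives a transition matrix and a reward vector,
\[
P^\pi(s,\cdot)=\sum_a\pi(a\mid s)\,\alpha_{s,a},
\qquad
R^\pi(s)=\sum_a\pi(a\mid s)\,r(s,a).
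\]

We use two textbook facts \cite[Chapter 6]{puterman}, neither of which
concerns aggregation. First, $I-\gamma P$ is invertible for every
stochastic matrix $P$. Thus the value $V^\pi$ is the unique solution of
\begin{equation}\label{eq:ground}
(I-\gamma P^\pi)V^\pi=R^\pi .
\end{equation}
Second, there is a policy $\pi^*$ whose value $V^*$ satisfies
$V^*\ge V^\pi$ for all $\pi$, and
\[
V^*(s)=\max_a\,\{r(s,a)+\gamma\alpha_{s,a}V^*\}.
\]

A policy is \emph{optimal} if its value is $V^*$. An action is
\emph{greedy at $s$} if it attains the maximum above, and a policy is
greedy at $s$ if it uses only such actions there. Hence the residual
\begin{equation}\label{eq:delta}
\delta^\pi=(I-\gamma P^\pi)V^*-R^\pi
\end{equation}
is nonnegative, and $\delta^\pi(s)=0$ exactly when $\pi$ is greedy at
$s$. By uniqueness in \eqref{eq:ground}, a policy is optimal if and only
if it is greedy at every state.

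\subsection{Homomorphic Markov Chains and Mappings}

Let $U$ be a finite set of abstract states. An \emph{encoding matrix} is
a matrix $K\in\mathbb{R}^{U\times\cS}$ whose rows are probability
distributions; it is written $P_\nu$ in \cite{zhao}. We call a state $s$
\emph{covered} if $K(u,s)>0$ for some $u$.

\begin{definition}[Homomorphic Chain and Mapping \cite{zhao}]
A \emph{homomorphic chain} of a policy $\pi$ is a tuple
$(U,B^\pi,\gamma,KR^\pi)$ in which $B^\pi\in\mathbb{R}^{U\times U}$
satisfies
\begin{equation}\label{eq:hom}
B^\pi K=KP^\pi .
\end{equation}
A \emph{homomorphic mapping} $f$ assigns such a chain $f(\pi)$ to every
policy $\pi$.
\end{definition}

Abstract policies enter these results only through their chains, so we
identify the two. The matrix $B^\pi$ may be stochastic, but we also allow
negative entries, because the construction of \cite{zhao} can produce
them (Example~\ref{ex:sign}).

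\begin{definition}[Abstract Value and Optimality]
The \emph{value} of $f(\pi)$ is the solution $W^\pi\in\Col(K)$ of
\begin{equation}\label{eq:abstract}
(I-\gamma B^\pi)W^\pi=KR^\pi .
\end{equation}
As in \cite[Definition 2]{zhao}, optimality is measured within the image
of $f$: the chain $f(\pi)$ is \emph{optimal} if $W^\pi\ge W^{\pi'}$ for
every policy $\pi'$.
\end{definition}

Theorem~\ref{thm:main} shows that $W^\pi$ exists and is unique. It equals
the value $(I-\gamma B^\pi)^{-1}KR^\pi$ of \cite{zhao} whenever that
inverse exists, for instance when $B^\pi$ is stochastic. The requirement
$W^\pi\in\Col(K)$ holds for every solution of \eqref{eq:abstract} if $K$
has independent rows or if $B^\pi=KP^\pi K^\dagger$. For initial
distributions $\xi_{\cS}$ and $\xi_U$, the performances are
$J_{\cS}(\pi)=\xi_{\cS}V^\pi$ and $J_U(f(\pi))=\xi_UW^\pi$.

In this notation, Theorems 1--3 of \cite{zhao} make the following claims.
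\begin{itemize}
\item[(C1)] Under a homomorphic mapping, $W^\pi=KV^\pi$. The two
performances agree if $\xi_{\cS}=\xi_UK$.
\item[(C2)] Under a homomorphic mapping, optimal policies have optimal
images, and conversely optimal chains come from optimal policies.
\item[(C3)] A homomorphic mapping exists if and only if
\begin{equation}\label{eq:row}
\spn(\cF)\subseteq\Row(K),
\end{equation}
and one may then take $B^\pi=KP^\pi K^\dagger$.
\end{itemize}
The converse in (C2) can refer to some preimage of an optimal chain or to
every preimage. We settle both readings.

\section{Homomorphic Mappings and the Bellman Residual}\label{sec:main}

We first take a homomorphic mapping as given and determine its values and
its optimal chains. We then determine when such a mapping exists.

\subsection{Values and Optimality from One Identity}

\begin{theorem}[Value and Optimality Theorem]\label{thm:main}
Let $f$ be a homomorphic mapping and let $\pi$ be a policy. Then
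\eqref{eq:abstract} has exactly one solution in $\Col(K)$, namely
$W^\pi=KV^\pi$. The chain $f(\pi)$ is optimal if and only if $\pi$ is
greedy at every covered state.
\end{theorem}

\begin{proof}
By \eqref{eq:hom}, every $x\in\mathbb{R}^{\cS}$ satisfies
\begin{equation}\label{eq:key}
(I-\gamma B^\pi)Kx-KR^\pi
=K\bigl[(I-\gamma P^\pi)x-R^\pi\bigr].
\end{equation}
As $x$ varies, the bracket takes every value in $\mathbb{R}^{\cS}$. So
$I-\gamma B^\pi$ maps $\Col(K)$ onto itself, hence bijectively. Thus
$W^\pi$ exists and is unique, and $Kx=W^\pi$ exactly when the right side
of \eqref{eq:key} is zero.

Take $x=V^\pi$. The bracket vanishes, so $W^\pi=KV^\pi$. Since $K\ge0$,
every abstract value is therefore at most $KV^*$, and $\pi^*$ attains
this bound. Hence $f(\pi)$ is optimal exactly when $KV^*=W^\pi$.

Take $x=V^*$. The bracket is $\delta^\pi$, so $KV^*=W^\pi$ exactly when
$K\delta^\pi=0$. Since $K$ and $\delta^\pi$ are nonnegative, this says
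that $\delta^\pi$ vanishes at every covered state.
\end{proof}

Ground optimality thus means being greedy at all states, and abstract
optimality means being greedy at the covered ones. Comparing these two
conditions gives the equivalence.

\begin{corollary}[Optimal Policy Equivalence]\label{cor:ope}
Let $f$ be a homomorphic mapping.
\begin{itemize}
\item[(a)] If $\xi_{\cS}=\xi_UK$, then $J_U(f(\pi))=J_{\cS}(\pi)$ for all
$\pi$.
\item[(b)] If $\pi$ is optimal, so is $f(\pi)$.
\item[(c)] If $f(\pi)$ is optimal, then it is a homomorphic chain of an
optimal policy $\tilde\pi$ that agrees with $\pi$ at the covered states.
\item[(d)] Every policy with an optimal image is itself optimal if and
only if all actions are greedy at all uncovered states. In particular,
this holds when every state is covered.
\end{itemize}
\end{corollary}

\begin{proof}
Parts (a) and (b) are immediate from Theorem~\ref{thm:main}. For (c), let
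$\tilde\pi$ follow $\pi$ at covered states and $\pi^*$ elsewhere. It is
greedy everywhere. The uncovered columns of $K$ are zero, so
$KP^{\tilde\pi}=KP^\pi$ and $KR^{\tilde\pi}=KR^\pi$. For (d), if all
actions are greedy at the uncovered states, the two optimality conditions
coincide. Otherwise, change $\pi^*$ to a non-greedy action at one
uncovered state. The resulting policy is suboptimal and has an optimal
image.
\end{proof}

This proves (C1), and (C2) with the converse referring to some preimage.
In (c) we have $f(\tilde\pi)=f(\pi)$ whenever $B^\pi$ is determined by
$KP^\pi$. That is the case for $B^\pi=KP^\pi K^\dagger$. It is also the
case for every $f$ if $K$ has independent rows, as the formula
$K^\dagger=K^\top(KK^\top)^{-1}$ in \cite{zhao} presupposes. Part (d)
says exactly when the converse holds for every preimage, and
Example~\ref{ex:converse} shows that it can fail.

\subsection{Existence of Homomorphic Mappings}

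Equation \eqref{eq:hom} is solvable for $B^\pi$ exactly when the rows of
$KP^\pi$ lie in $\Row(K)$. Existence is therefore decided by inspecting
these rows.

\begin{theorem}[Existence Theorem]\label{thm:exist}
Let $K$ be an encoding matrix.
\begin{itemize}
\item[(a)] Under \eqref{eq:row}, a homomorphic mapping exists. Whenever
one exists, $B^\pi=KP^\pi K^\dagger$ defines one.
\item[(b)] Fix any policy $\pi_0$. A homomorphic mapping exists if and
only if $\Row(K)$ contains the rows of $KP^{\pi_0}$ and the differences
$\alpha_{s,a}-\alpha_{s,b}$ for all covered $s$ and all $a,b\in\cA$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The rows of $KP^\pi$ are mixtures of transition vectors, so
\eqref{eq:row} places them in $\Row(K)$. If $BK=KP^\pi$ for some $B$,
then $(KP^\pi K^\dagger)K=BKK^\dagger K=BK=KP^\pi$.

(b) For any two policies, row $u$ of $KP^\pi-KP^{\pi'}$ is
\begin{equation}\label{eq:diff}
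\sum_{s,a,b}K(u,s)\,\pi(a\mid s)\,\pi'(b\mid s)\,
(\alpha_{s,a}-\alpha_{s,b}).
\end{equation}
Taking $\pi'=\pi_0$ proves sufficiency. Conversely, suppose that the rows
of every $KP^\pi$, including $KP^{\pi_0}$, lie in $\Row(K)$. Let $\pi$
and $\pi'$ choose $a$ and $b$ at a covered state $s$ and agree elsewhere.
Then \eqref{eq:diff} equals $K(u,s)(\alpha_{s,a}-\alpha_{s,b})$, and we
choose $u$ with $K(u,s)>0$.
\end{proof}

Part (a) is the sufficiency statement and the formula in (C3). Together
with Theorem~\ref{thm:main} and Corollary~\ref{cor:ope}, it completes the
passage from the row-space condition to optimal policy equivalence. Under
\eqref{eq:row}, every transition vector vanishes at the uncovered states.
So if each state can be entered from some state-action pair, then $\pi$
is optimal if and only if $f(\pi)$ is. Moreover, \eqref{eq:row} gives
$\alpha_{s,a}V^*=\alpha_{s,a}K^\dagger W^\pi$ for any optimal $f(\pi)$.
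The greedy actions at all states, covered or not, can thus be computed
from the abstract value.

Part (b) is needed only to replace the necessity statement in (C3), which
is false (Example~\ref{ex:necessity}). It also recovers that statement
when the differences in (b) span a space of dimension $\dim\spn(\cF)-1$.
These differences have entry sum zero, while a row of $KP^{\pi_0}$ has
entry sum one, so together they then span $\spn(\cF)$.

Finally, we compare this argument with the other available routes. The
proof in \cite{zhao} needs a matrix series and a term-by-term
commutation, and for signed $B^\pi$ it does not verify the hypothesis of
its series lemma. A sup-norm contraction argument needs
$\gamma\|B^\pi\|_\infty<1$, which can fail under \eqref{eq:row}
(Example~\ref{ex:sign}). Swapping factors, as in \cite{barreto} or
\cite[Proposition 2.3]{ma}, gives a short proof of the value identity
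when $P^\pi=D^\pi K$. However, a homomorphic mapping need not come from
such a factorization (Example~\ref{ex:necessity}). Even when it does,
$D^\pi$ need not be monotone (Example~\ref{ex:sign}), as
\cite[Theorem 3.2]{ma} would require. Identity \eqref{eq:key} handles all
these cases at once, using only finite-dimensional linear algebra and the
inequality $K\ge0$.

\section{Numerical Examples}\label{sec:ex}

The examples below show that each departure from the literal wording of
\cite{zhao} is forced. All have $\cS=\{1,2\}$, $\cA=\{a,b\}$ and an
encoding matrix with independent rows. The discount factor is arbitrary.

\begin{example}[The row-space condition is not necessary]
\label{ex:necessity}
Let every action leave the state unchanged, and let
$K=(\tfrac12,\tfrac12)$. Then $P^\pi=I$, so $B^\pi=(1)$ defines a
homomorphic mapping. Yet $\spn(\cF)=\mathbb{R}^2$, while $\Row(K)$ is a
line. This uses the observation in \cite{michel} that a stationary
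distribution gives a one-state aggregation.
\end{example}

\begin{example}[An optimal chain with a suboptimal preimage]
\label{ex:converse}
Let every transition lead to state $1$, and let $K=(1,0)$, so that
\eqref{eq:row} holds. Put $r(2,a)=1$ and set all other rewards to zero.
Every policy has $B^\pi=(1)$ and $KR^\pi=0$, so every image is optimal.
But a policy choosing $b$ at state $2$ has $V^\pi(2)=0<1=V^*(2)$.
\end{example}

\begin{example}[Negative entries cannot be excluded]\label{ex:sign}
Let every transition lead to state $2$, and take
\[
K=\begin{pmatrix}1&0\\ \tfrac12&\tfrac12\end{pmatrix},
\qquad
B=\begin{pmatrix}-1&2\\ -1&2\end{pmatrix}.
\]
Then $BK=KP^\pi=P^\pi$. Since $K$ is invertible, \eqref{eq:row} holds,
and $B$ is the only solution both of \eqref{eq:hom} and of $P^\pi=DK$. It
has negative entries, and $\|B\|_\infty=3$. Thus the sufficiency
statement in (C3) would be false if abstract matrices had to be
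stochastic. A stochastic choice does exist when every $\alpha_{s,a}$ lies
in the convex hull of the rows of $K$. In that case $P^\pi=D^\pi K$ with
$D^\pi$ stochastic, and one takes $B^\pi=KD^\pi$ as in \cite{barreto}.
\end{example}

\section{Conclusion}\label{sec:con}

Value preservation and optimal policy equivalence follow from evaluating
one residual identity at $V^\pi$ and at $V^*$. The sufficiency of the
row-space condition follows because the rows of $KP^\pi$ are mixtures of
transition vectors. This proves the main result of \cite{zhao} apart from
two assertions that are false in general: the necessity of the row-space
condition and the optimality of every preimage.
Theorem~\ref{thm:exist}(b) and Corollary~\ref{cor:ope}(d) give their
exact replacements.

The analysis is limited to finite discounted MDPs and exact homomorphic
mappings. It does not address the gradient formulas, the approximation
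bound or the algorithms of \cite{zhao}.

\begin{thebibliography}{99}

\bibitem{zhao}
S.~Zhao, Y.~Li, Y.~Feng, Z.~Hou, and Y.~Feng, ``Homomorphic mappings for
value-preserving state aggregation in Markov decision processes,''
arXiv:2510.09965, 2025.

\bibitem{ravindran}
B.~Ravindran, ``An algebraic approach to abstraction in reinforcement
learning,'' Ph.D. dissertation, University of Massachusetts Amherst,
2004.

\bibitem{givan}
R.~Givan, T.~Dean, and M.~Greig, ``Equivalence notions and model
minimization in Markov decision processes,'' \emph{Artificial
Intelligence}, vol.~147, pp.~163--223, 2003.

\bibitem{poupart}
P.~Poupart and C.~Boutilier, ``Value-directed compression of POMDPs,'' in
\emph{Advances in Neural Information Processing Systems 15}, 2002.

\bibitem{zhang}
Z.~Zhang, ``A contractive feedback semantics for reinforcement
learning,'' arXiv:2605.24759, 2026.

\bibitem{rogers}
L.~C.~G. Rogers and J.~W. Pitman, ``Markov functions,'' \emph{Annals of
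Probability}, vol.~9, pp.~573--582, 1981.

\bibitem{michel}
F.~Michel and M.~Siegle, ``Formal error bounds for the state space
reduction of Markov chains,'' arXiv:2403.07618, 2024.

\bibitem{barreto}
A.~M.~S. Barreto, J.~Pineau, and D.~Precup, ``Policy iteration based on
stochastic factorization,'' \emph{Journal of Artificial Intelligence
Research}, vol.~50, pp.~763--803, 2014.

\bibitem{yao}
H.~Yao, C.~Szepesv\'ari, B.~\'A. Pires, and X.~Zhang, ``Pseudo-MDPs and
factored linear action models,'' in \emph{IEEE Symposium on Adaptive
Dynamic Programming and Reinforcement Learning}, 2014.

\bibitem{pires}
B.~\'A. Pires and C.~Szepesv\'ari, ``Policy error bounds for model-based
reinforcement learning with factored linear models,'' in \emph{Conference
on Learning Theory}, 2016, arXiv:1602.06346.

\bibitem{ma}
Q.~Ma and J.~Stachurski, ``Dynamic programming deconstructed:
Transformations of the Bellman equation and computational efficiency,''
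arXiv:1811.01940, version of December 2019.

\bibitem{liu}
Y.~Liu and S.~H.~Q. Li, ``Linear occupancy homomorphisms for discounted
Markov decision processes,'' arXiv:2610.07441, 2026.

\bibitem{puterman}
M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic
Dynamic Programming}. Wiley, 1994.

\end{thebibliography}
\end{document}
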